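\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[sort]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\title{Efficient Streaming Estimation in the Memory\\ Needed to Store the Answer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much memory a one-pass estimator needs in order to attain the Cram\'er--Rao bound. The estimator is a finite-state machine that may read the clock. For a smooth $k$-dimensional target, efficient estimation from $n$ samples is possible if and only if the number of states satisfies $S_n/n^{k/2}\to\infty$. This is $\frac k2\log_2n+\omega(1)$ bits, which is already needed to write down the estimate, and it holds for any fixed number of nuisance parameters. We also find the whole sample--memory trade-off: the minimax squared error is of order $1/n+S^{-2/k}$. For the bias of a coin it is $(1+o(1))/(4\min\{n,S^2\})$ outside the window $S\asymp\sqrt n$, whereas the classical rate without a clock is $1/S$. Our estimator computes its least significant digits first. For a function of $d$ means, we show that H\"older smoothness above $\max\{1,(d+3)/(k+2)\}$ is enough, and that the trade-off fails below $d/(k+2)$.
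\end{abstract}

\section{Introduction}

An estimator that reads its data once must keep everything it has learned in memory. How large must that memory be if no statistical accuracy is to be lost? Estimation with finite memory has been studied since \citet{RT70} and \citet{Sam73}, but to our knowledge this question is open even for the bias of a coin.

An estimate accurate to $n^{-1/2}$ must be able to take about $\sqrt n$ values, so $\sqrt n$ states are necessary. Counting heads uses $n+1$ states. The obvious shortcut does not narrow the gap. If we first locate the bias to within $h$ and then count only inside the plausible range, we store one of $1/h$ pilot values and one of $nh$ counts, which is $n$ states again. For machines without a clock, \citet{LR86} proved that long-run squared error $1/n$ really does require order $n$ states. Nuisance parameters widen the gap, because the usual efficient estimators keep an estimate of every nuisance to accuracy about $n^{-1/4}$.

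We show that with a clock the lower bound is the truth. Let $X_1,\dots,X_n$ be iid from $P$. A \emph{machine} of \emph{length} $n$ and \emph{width} $S$ starts in a fixed state $M_0$ and computes
\[
M_t\sim K_t(\cdot\mid M_{t-1},X_t),\qquad M_t\in\{1,\dots,S\},\qquad \hat\psi=\hat\psi(M_n).
\]
The kernels $K_t$ are arbitrary and may depend on $t$. Random bits used in one step are forgotten unless they are stored in the state. This is the time-varying model of \citet{Cov69} and the branching-program model of memory-bounded learning \citep{Raz16}.

Our basic target is a smooth function of finitely many means. For a known statistic $T:\mathcal X\to[-1,1]^d$ and a known $\varphi:[-1,1]^d\to\R^k$, let
\[
\psi(P)=\varphi(\mu),\qquad \mu=\E_PT(X),\qquad \xi_P(x)=\nabla\varphi(\mu)\,(T(x)-\mu).
\]
When $P$ is unrestricted, $\xi_P$ is the efficient influence function, and an estimator is efficient when it equals $\psi(P)+\frac1n\sum_i\xi_P(X_i)+o_P(n^{-1/2})$ \citep[Chapter 25]{vdV98}. General parametric models will be reduced to this case.

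\begin{table}[t]
\centering
\caption{States used by efficient one-pass estimators of a smooth $k$-dimensional function of $d$ means. The first two rows count the states of direct implementations, ignoring factors $n^{o(1)}$.}
\label{tab:comparison}
\begin{tabular}{lcc}\toprule
Estimator & States & Coin ($d=k=1$)\\\midrule
Plug-in from running sums & $n^{d}$ & $n$\\
One-step, pilot of accuracy $n^{-1/4}$ & $n^{(d+3k)/4}$ & $n$\\
Algorithm~\ref{alg:main} & any $\omega(n^{k/2})$ & any $\omega(\sqrt n)$\\\midrule
Lower bound & $\omega(n^{k/2})$ & $\omega(\sqrt n)$\\\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab:comparison} summarizes the comparison. The results are as follows.
\begin{description}
\item[(Section~\ref{sec:lower})] We record the lower bounds that follow from the size of the output alone.
\item[(Section~\ref{sec:meta})] We match them. Efficiency is attainable whenever $S_n/n^{k/2}\to\infty$, and risk $O(1/n+S^{-2/k})$ is attainable for all $n$ and $S$.
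\item[(Section~\ref{sec:special})] We extend the efficiency result to regular parametric models and give examples with many nuisance parameters.
\item[(Section~\ref{sec:sharp})] We find the leading constant for the coin on both sides of $S\asymp\sqrt n$. We also show that our smoothness condition cannot be lowered by more than $3/(k+2)$.
\end{description}

\subsection{Notation and definitions}

We write $|\cdot|$ for the largest absolute entry of a vector or matrix, and $\E_n$ for the sample average. The minimax risk is
\[
R(n,S)=\inf_{\hat\psi}\sup_P\E_P|\hat\psi-\psi(P)|^2,
\]
where the infimum is over machines of length $n$ and width $S$, and the supremum is over all distributions on $\mathcal X$.

For $u>0$, $\|z\|_u$ is the distance from $z$ to the lattice $u\Z^k$, or to $u\Z$ for scalars. A \emph{lift} of a residue modulo $u$ is any real representative of it. For $\alpha>0$ and $r=\lceil\alpha\rceil-1$, the norm $\|\varphi\|_{C^\alpha}$ bounds the partial derivatives of order at most $r$ and the $(\alpha-r)$-H\"older constants of those of order $r$.

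Constants hidden in $\lesssim$ may depend on $d,k,\alpha$, on a moment order $p$, and on any subscript of the symbol. They never depend on $P$, $n$ or $S$.

\paragraph{Composing machines.} Subroutines run on disjoint segments of the stream that are fixed in advance, so their lengths add. Holding one of $a$ values while running a subroutine of width $w$ takes width $aw$. States may be relabeled over time, so the width of a sequence of phases is the largest width of a phase. Unused samples are ignored.

\paragraph{Assumptions.} The upper bounds use the first assumption below, in which the bound $1$ is only a normalization. The second is needed only for lower bounds.

\begin{assumption}\label{as:smooth}
$\|\varphi\|_{C^\alpha}\le1$ for some $\alpha>\max\{1,(d+3)/(k+2)\}$.
\end{assumption}

\begin{assumption}\label{as:range}
The range of $\psi$ contains a subset of $\R^k$ of positive Lebesgue measure.
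\end{assumption}

\subsection{Related literature}

\subsubsection{Estimation with finite memory}

The classical results fix $S$ and let $n\to\infty$. Without a clock, the minimax long-run risk for a coin is of order $1/S$ \citep{LR86}, also for deterministic machines \citep{BOS21}. \citet{JT18} explain why the accuracy is $S^{-1/2}$ and not $S^{-1}$. With a clock and unlimited samples, a few states suffice to test with vanishing error \citep{Cov69,Kop75}, and a mean can be estimated essentially to the quantization limit \citep{Wag72}. \citet{Hel74} reaches that limit without a clock for Gaussian data by waiting for extreme observations. All of these constructions that reach the quantization limit rely on rare events, and none operates at the optimal sample size. The survey of \citet{BOS24}, which concentrates on machines without a clock, reports no nontrivial problem whose sample--memory curve was completely known.

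\subsubsection{Other literature}

\paragraph{Lower bounds for streaming.} \citet{BGW20} and \citet{BGZ21} show that detecting a bias of order $n^{-1/2}$ requires width polynomial in $n$. In high dimensions, limited memory can increase the sample complexity of learning \citep{SD15,Raz16}. We keep the dimension fixed and ask for the exact growth in $n$.

\paragraph{Offline compression.} When the encoder sees the whole sample at once, \citet{HT18} show that about $\frac d2\log_2n$ bits retain the information in a $d$-parameter family on a finite alphabet. Our machines obey their memory bound at every step, and the bound involves $k$ in place of $d$.

\paragraph{Techniques.} Recovering a number from noisy residues, finest scale first, comes from phase estimation \citep{Kit95}. Periodic encodings are also used in distributed mean estimation \citep{MST21,CW24}. We amplify confidence with a run test in the style of \citet{Cov69}. We use a multilevel telescoping sum as in \citet{Gil08}, and we let the clock replace stored indices, as \citet{BGZ21} do for recursive majority. Correcting a pilot with an influence function on fresh data is standard \citep{vdV98,CCD18}. What is new is that these devices can be combined so that the working memory never exceeds a constant multiple of the output alphabet, while almost no data are wasted.

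\section{Lower Bounds from the Size of the Output}\label{sec:lower}

A machine of width $S$ has at most $S$ outputs. The two results of this section are elementary and use nothing else about the machine. All proofs are in Appendix~\ref{sec:proofs}.

\begin{theorem}\label{thm:necessary}
Let $\hat\psi_n$ take at most $S_n$ values in $\R^k$. Suppose that for every $y$ in a set of positive Lebesgue measure, there is a distribution under which $\sqrt n(\hat\psi_n-y)$ converges in law to a centered Gaussian. Then $S_n/n^{k/2}\to\infty$.
\end{theorem}

\begin{theorem}\label{thm:lower}
Under Assumptions~\ref{as:smooth} and~\ref{as:range}, there is $c=c(T,\varphi)>0$ such that $R(n,S)\ge c\,(1/n+S^{-2/k})$ for all $n,S\ge1$.
\end{theorem}

\section{Efficient Estimation with Minimal Memory}

\subsection{The Meta-Algorithm}\label{sec:meta}

Consider the coin again. Its sample mean modulo $u$ can be computed with about $nu$ states, which is $O(\sqrt n)$ when $u$ is a large multiple of $n^{-1/2}$. Once this residue is computed, we round it to one of a constant number of values and free the counter.

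We then double the period repeatedly. At period $u'$ we hold one of about $u'\sqrt n$ residues. Finding the next binary digit needs only about $(u')^{-2}$ samples and a counter with about $1/u'$ states. The product stays of order $\sqrt n$, and the sample costs decrease geometrically. Starting from the most significant digit would not have this property, because the largest counter would run when the most digits are stored.

With nuisances, we can afford only a pilot of constant accuracy. Such a pilot gives nearly the right influence function, but it leaves a bias of constant order. We estimate that bias separately, modulo $u$. The bias varies slowly with $\mu$, so a small fraction of the data is enough. Algorithm~\ref{alg:main} lists the steps, and Section~\ref{sec:residues} supplies the subroutines.

\begin{algorithm}[t]
\caption{Efficient estimation, least significant digits first}
\label{alg:main}
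\begin{algorithmic}[1]
\REQUIRE A tolerance $\eps$, a period $u=2^m/\sqrt n$, a mesh $g$ dividing $u$, and a polynomial $f$ close to $\varphi$. The register $z$ is rounded to $(g\Z/u\Z)^k$ whenever it is updated.
\STATE Compute a pilot $c\in[-1,1]^d$ for $\mu$ from a constant number of samples.
\STATE On the next $N=\lceil(1-\eps^2)n\rceil$ samples, average $f(c)+\nabla f(c)(T-c)$ modulo $u$. Store the result in $z$.
\STATE Add to $z$ an estimate of $f(\mu)-f(c)-\nabla f(c)(\mu-c)$.
\STATE Add to $z$ an estimate of $\varphi(\mu)-f(\mu)$ modulo $u$.
\STATE Double the period of $z$ until it covers the range of $\psi$, and output $z$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Efficiency]\label{thm:efficient}
Under Assumption~\ref{as:smooth}, if $S_n/n^{k/2}\to\infty$, there are machines of length $n$ and width $S_n$ with
\[
\sup_P\ n\,\E_P\bigl|\hat\psi_n-\psi(P)-\E_n\xi_P\bigr|^2\longrightarrow0 .
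\]
\end{theorem}

\begin{theorem}[Trade-off]\label{thm:rate}
Under Assumption~\ref{as:smooth}, $R(n,S)\lesssim1/n+S^{-2/k}$ for all $n,S\ge1$.
\end{theorem}

Under both assumptions, Theorems~\ref{thm:necessary} and~\ref{thm:efficient} show that $S_n/n^{k/2}\to\infty$ is necessary and sufficient for efficiency. Theorems~\ref{thm:lower} and~\ref{thm:rate} determine $R(n,S)$ up to constants.

\begin{remark}
A machine without a clock can store $t$, at the price of a factor $n+1$ in width. It can therefore be efficient with $(\frac k2+1)\log_2n+\omega(1)$ bits, again for every fixed $d$.
\end{remark}

\subsection{Special Cases}\label{sec:special}

A parametric family need not have a finite-dimensional sufficient statistic. Call a family of densities $(p_\theta)$, indexed by an open set $\Theta\subset\R^d$, \emph{regular} if it is identifiable, $\theta\mapsto\sqrt{p_\theta}$ is continuously differentiable into $L_2$, and the Fisher information $I_\theta$ is nonsingular. Let $\dot\ell_\theta$ be its score.

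\begin{theorem}[Parametric models]\label{thm:parametric}
Let the family be regular, let $\Theta_0\subset\Theta$ be compact, and let $\chi:\Theta\to\R^k$. Suppose that one of the following holds:
\begin{enumerate}
\item[(a)] $\chi(\theta)=\theta$, so that $k=d$;
\item[(b)] $\chi$ and $\theta\mapsto p_\theta\in L_1$ are locally $C^\alpha$, with $\alpha$ as in Assumption~\ref{as:smooth}.
\end{enumerate}
If $S_n/n^{k/2}\to\infty$, there are machines of length $n$ and width $S_n$ such that, uniformly over $\theta\in\Theta_0$,
\[
\hat\chi_n=\chi(\theta)+\E_n\bigl[\nabla\chi(\theta)I_\theta^{-1}\dot\ell_\theta\bigr]+o_{P_\theta}(n^{-1/2}).
\]
\end{theorem}

By Theorem~\ref{thm:necessary}, the condition on $S_n$ is necessary when $\chi(\Theta_0)$ has positive measure.

\begin{example}[Cauchy location]
The minimal sufficient statistic is the whole ordered sample. Nevertheless, $\frac12\log_2n+\omega(1)$ bits suffice for efficiency on any compact interval. The same number suffices when the scale is also unknown and lies in a compact subset of $(0,\infty)$.
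\end{example}

\begin{example}[Off-policy values and gradients]
Let each sample be a trajectory of a finite-horizon Markov decision process with finitely many states and actions and rewards in $[0,1]$. Suppose that every state--action pair has probability bounded away from zero at every stage. Let $T$ list the indicators of the transitions and the rewards received at each pair.

The value $J$ of a target policy is a rational function of $\E T$. So is its gradient in $D$ policy parameters. After a smooth cutoff away from the admissible means, both functions are $C^\infty$. The plug-in estimator of $J$ has influence function
\[
v_0(s_0)-J+\textstyle\sum_tw_t\,(r_t+v_{t+1}-q_t),
\]
where $q_t,v_t$ are the value functions and $w_t$ is the ratio of state--action probabilities under the target and logging policies. Differentiating in the policy parameters gives the influence function for the gradient. These are the efficient influence functions in the Markov model (\citealp{KU20a}; \citealp[Theorem 2]{KU20b}). The two efficiency bounds are thus attainable with $\frac12\log_2n+\omega(1)$ and $\frac D2\log_2n+\omega(1)$ bits, respectively, for every fixed such process.
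\end{example}

\subsection{Computing and Unwrapping Residues}\label{sec:residues}

We begin with two simple devices.

\begin{lemma}[Modular counter]\label{lem:counter}
For $u>0$ and integers $N,M\ge1$, there is a machine of width $M$ that reads real numbers $Y_1,\dots,Y_N$ and outputs $\frac1N\sum_iY_i+\zeta$ modulo $u$. Given the inputs, $\zeta$ has mean zero and variance at most $Nu^2/(4M^2)$.
\end{lemma}

\begin{lemma}[Run test]\label{lem:run}
For $\ell\ge1$, there is a machine of width $3$ that reads $\ell2^\ell$ iid bits of mean $\beta$ and outputs a bit. It outputs $1$ with probability at most $(2\beta)^\ell$, and $0$ with probability at most $\exp(-(2\beta)^\ell)$.
\end{lemma}

Errors in high-order digits are costly, so those digits need high confidence. A majority vote would increase the width. The run test spends samples instead, and samples are plentiful at coarse scales.

\begin{lemma}[Unwrapping]\label{lem:unwrap}
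Let $y\in\R^k$, $p\ge2$, and $u_j=2^ju$. Let $m\ge0$, $J\ge1$ and $u/g\ge1$ be integers. Suppose that for each $1\le j\le J$ and each coordinate $i$, a machine of length $N_j$ and width $W_j$ outputs $Z$ with
\[
\Pr\bigl(\|Z-y_i\|_{u_j}>u_j/16\bigr)\le2^{-p-2}.
\]
Using these subroutines and fresh samples, one can turn a stored $z_0\in(g\Z/u\Z)^k$ into $z_J\in(g\Z/u_J\Z)^k$ with
\[
\text{length}\ \ k\sum_{j=1}^J(m+j)2^{m+j}N_j\qquad\text{and width}\ \ 3\max_j\,(u_j/g)^kW_j .
\]
There is a random index $F\in\{0,\dots,J\}$, with $\Pr(F=j)\lesssim2^{-(p+1)(m+j)}$ for $j\ge1$, such that:
\begin{enumerate}
\item[(i)] $\|z_J-y\|_{u_J}\le u_F$;
\item[(ii)] if $F=0$ and $\|z_0-y\|_u<3u/8$, then the lift of $z_0$ nearest to $y$ is a lift of $z_J$.
\end{enumerate}
\end{lemma}

This leads to a definition. A real functional $y(P)$ is \emph{$k$-sketchable} if for every $\eps\in(0,1)$ there is a constant $A(\eps)$ with the following property. For every $u\in(0,16]$, some machine of length at most $A(\eps)u^{-2}$ and width at most $A(\eps)u^{-k}$ outputs $Z$ with
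\[
\sup_P\E_P\|Z-y(P)\|_u^2\le\eps^2u^2 .
\]

\begin{lemma}[From sketches to estimates]\label{lem:lift}
Suppose that $y=y(P)\in[-1,1]^k$ has $k$-sketchable coordinates. Let $p\ge2$ and $u\le1$, and let $m,g$ be as in Lemma~\ref{lem:unwrap}. There is a machine of length $\lesssim(m+1)2^mu^{-2}$ and width $\lesssim g^{-k}$ that, started from a possibly random $z_0\in(g\Z/u\Z)^k$, outputs $\hat y$ with $\E|\hat y-y|^p\lesssim u^p$. Moreover, for every random vector $L$,
\begin{equation}\label{eq:transfer}
\E|\hat y-L|^2\lesssim\E\|z_0-L\|_u^2+u^{-2}\E|L-y|^4+8^{-m}u^2 .
\end{equation}
The constants in the length and width also depend on the function $A$.
\end{lemma}

\begin{lemma}[Means]\label{lem:mean}
Let $Y:\mathcal X\to[-1,1]$, $p\ge2$ and $\eta\in(0,1]$. There is a machine of length $\lesssim\eta^{-2}$ and width $\lesssim\eta^{-1}$ whose output $\hat y\in[-1,1]$ satisfies $\E_P|\hat y-\E_PY|^p\le\eta^p$ for all $P$.
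\end{lemma}

We call this machine the \emph{mean estimator of accuracy $\eta$}. The next lemma is the one that removes $d$ from the exponent.

\begin{lemma}[Smooth functionals]\label{lem:smooth}
Under Assumption~\ref{as:smooth}, every coordinate of $\varphi(\E_PT)$ is $k$-sketchable, with $A(\eps)$ depending only on $\eps,d,k,\alpha$.
\end{lemma}

The proof writes $\varphi(\mu)$ as a telescoping sum of Taylor polynomials at pilots of accuracy $h=1,\frac12,\frac14,\dots$. The term at scale $h$ has slope of order $h^{\alpha-1}$. Compared with the first term, it needs fewer samples by a factor $h^{2(\alpha-1)}$ and fewer counter states by a factor $h^{\alpha-1}$. We spend both savings on the $h^{-d}$ possible pilots. The clock enumerates regions of the cube, and the memory holds only the pilot's position within the current region.

\section{Sharp Constants and the Role of Smoothness}\label{sec:sharp}

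Let $R_{\rm coin}(n,S)$ be the minimax squared error for estimating $\theta\in[0,1]$ from Bernoulli$(\theta)$ samples. By Theorems~\ref{thm:lower} and~\ref{thm:rate}, it is always of order $1/n+1/S^2$. Away from $S\asymp\sqrt n$, streaming does not even change the leading constant.

\begin{theorem}[The coin]\label{thm:coin}
Let $n,S\to\infty$ with $S^2/n\to0$ or $S^2/n\to\infty$. Then
\[
R_{\rm coin}(n,S)=\frac{1+o(1)}{4\min\{n,S^2\}} .
\]
\end{theorem}

In the first regime, the machine does as well to first order as one that is told $\theta$ and merely has to round it to one of $S$ values.

Finally, the smoothness in Theorem~\ref{thm:rate} must grow with $d$ at the rate in Assumption~\ref{as:smooth}. Without a memory limit, Lipschitz continuity would already give risk $O(1/n)$.

\begin{theorem}[Rough functionals]\label{thm:rough}
Let $\mathcal X=\{-1,1\}^d$, $T(x)=x$ and $0<\alpha<d/(k+2)$. There is $c>0$ such that, for every sufficiently large $n$, some $\varphi$ with $\|\varphi\|_{C^\alpha}\le1$ has
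\[
R\bigl(n,\lfloor n^{k/2+c}\rfloor\bigr)\ge n^{-1+c}.
\]
\end{theorem}

\section{Conclusions}

For smooth targets in fixed dimension, a one-pass estimator with a clock can be efficient as soon as its memory is large enough to hold an efficient estimate. Nuisance parameters affect the constants and the smoothness required, but not the condition on the number of states.

Three questions remain. We have not found the constant for the coin when $S/\sqrt n$ has a positive finite limit. We have not located the smoothness threshold between $d/(k+2)$ and $(d+3)/(k+2)$. Lastly, our constants grow at least exponentially with $d$ and we do not charge for computing the transitions, so the results do not address models whose dimension grows with $n$.

\appendix

\section{Proofs}\label{sec:proofs}

The proofs of Lemmas~\ref{lem:counter}--\ref{lem:smooth} do not use any of the theorems. We use one standard fact twice. By polarization, for each $r$ there are finitely many vectors $v_1,\dots,v_\nu\in\R^d$ of unit $\ell_1$ norm such that every polynomial $f$ of degree at most $r$ has a \emph{ridge representation}
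\begin{equation}\label{eq:ridge}
f(x)=\sum_{i=1}^\nu f_i(v_i\cdot x).
\end{equation}
Here the $f_i$ are univariate polynomials of degree at most $r$, which can be chosen to depend linearly on $f$. Note that $v_i\cdot T\in[-1,1]$, so Lemma~\ref{lem:mean} estimates $v_i\cdot\mu$.

\begin{proof}[Proof of Theorem~\ref{thm:necessary}]
Let $\mathcal Y$ be the set in the statement and fix $r>0$. Let $U_n$ be the set of points within $r/\sqrt n$ of a possible value of $\hat\psi_n$. Its volume is at most $S_n(2r)^kn^{-k/2}$.

A centered Gaussian gives positive mass to every open neighborhood of zero. Hence each $y\in\mathcal Y$ lies in $U_n$ for all large $n$. Fatou's lemma gives
\[
\liminf_n S_nn^{-k/2}\ge\operatorname{vol}(\mathcal Y)/(2r)^k .
\]
Now let $r\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By comparing volumes, any $S$ points leave some point of the range of $\psi$ at distance at least $cS^{-1/k}$. This gives the second term.

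For the first, take $P_0,P_1$ with different targets and let $P_t=(1-t)P_0+tP_1$. By continuity, $\psi(P_a)\ne\psi(P_{1-a})$ for some $a\in(0,1/2)$. Divide $[a,1-a]$ into $\lceil\sqrt n\rceil$ equal intervals. The endpoints $t,t'$ of one of them satisfy $|\psi(P_t)-\psi(P_{t'})|\ge c/\sqrt n$. Also $\chi^2(P_t,P_{t'})\le2(t-t')^2/a\le2/(an)$. Le Cam's two-point method gives risk at least $c'/n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:efficient}]
Put $L=\psi(P)+\E_n\xi_P$ and fix $\eps\in(0,1/2)$. We show that, for all large $n$, Algorithm~\ref{alg:main} has width at most $C(\eps,\varphi)n^{k/2}$ and satisfies $\sup_P\E|\hat\psi-L|^2\lesssim\eps^2/n$. The theorem follows by letting $\eps\to0$ slowly enough.

\textbf{Part 1: parameters.} Step 5 is the machine of Lemma~\ref{lem:lift} for $y=\psi(P)$ and $p=2$. It applies by Lemma~\ref{lem:smooth}. With $u=2^m/\sqrt n$, its length is $\lesssim(m+1)2^{-m}n$. Choose $m$ so that this length is at most $\eps^2n/8$ and $2^{-m}\le\eps^2$.

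Fix $\alpha'<\alpha$ that still satisfies the inequality in Assumption~\ref{as:smooth}. Let $A=A(\eps2^{-m})$ be the constant of Lemma~\ref{lem:smooth} for $\alpha'$. Choose $\gamma\in(0,\eps]$ with $kA\gamma^2\le\eps^2/8$. By mollification and the Weierstrass theorem, there is a polynomial map $f$ with $\|\varphi-f\|_{C^{\alpha'}}\le\gamma$. Write it in the form \eqref{eq:ridge}, with $f_i$ taking values in $\R^k$.

Choose the integer $u/g$, independent of $n$, so that $(\nu+2)g\le\eps/\sqrt n$. Then $z$ takes a constant number of values. Each coordinate of $z$ is rounded at most $\nu+2$ times, with total error at most $\eps/\sqrt n$.

Choose $\eta=C_1/\sqrt n$, with $C_1$ so large that $\nu$ mean estimators of accuracy $\eta$ and $p=4$ have total length at most $\eps^2n/8$. Finally, obtain $c$ from $d$ mean estimators, so that $\E|c-\mu|^4\le h^4$ for a constant $h>0$ to be chosen below. Step 1 has constant length and width.

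\textbf{Part 2: steps 2--4.} Step 2 runs $k$ modular counters in parallel, each with $M=\lceil Nu/\eps\rceil$ states. This takes width $O(n^{k/2})$. By Lemma~\ref{lem:counter}, the added variance is at most $\eps^2/(4N)$ per coordinate.

For step 3, let
\[
\rho_i(t)=f_i(t)-f_i(v_i\cdot c)-f_i'(v_i\cdot c)(t-v_i\cdot c).
\]
The quantity to estimate is $\sum_i\rho_i(v_i\cdot\mu)$. For each $i$ in turn, compute a mean estimator $\hat y_i$ of $v_i\cdot\mu$ with accuracy $\eta$, add $\rho_i(\hat y_i)$ to $z$, and forget $\hat y_i$. This takes width $O(\sqrt n)$. For a constant $C_f$,
\[
|\rho_i(\hat y_i)-\rho_i(v_i\cdot\mu)|\le C_f\,|\hat y_i-v_i\cdot\mu|\,\bigl(|\hat y_i-v_i\cdot\mu|+|c-\mu|\bigr).
\]
By Cauchy--Schwarz, the total $L_2$ error is at most $\nu C_f\eta(\eta+h)$. Choose $h$ so that $\nu C_fC_1h\le\eps$ and $\E|\nabla f(c)-\nabla f(\mu)|^2\le\eps^2$. The error is then at most $2\eps/\sqrt n$ for large $n$.

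For step 4, sketch each coordinate of $(\varphi-f)(\mu)/\gamma$ with period $u/\gamma$ and relative accuracy $\eps2^{-m}$. Multiply the result by $\gamma$ and add it to $z$. The $L_2$ error modulo $u$ is at most $\eps2^{-m}u=\eps/\sqrt n$ per coordinate. The width is $O(n^{k/2})$, and the total length is at most $kA\gamma^2u^{-2}\le\eps^2n/8$.

Step 5 has width $\lesssim g^{-k}=O(n^{k/2})$. The five steps have total length at most $N+3\eps^2n/8+O(1)$, which is at most $n$ for large $n$.

\textbf{Part 3: the error.} Let $\bar T$ be the average of $T$ over the segment used in step 2, and let $z_0$ be the register after step 4. The targets of steps 2--4 sum to
\[
L'=\varphi(\mu)+\nabla f(c)(\bar T-\mu).
\]
Thus $\E\|z_0-L'\|_u^2\lesssim\eps^2/n$. Next,
\[
L'-L=(\nabla f(c)-\nabla\varphi(\mu))(\bar T-\mu)+\nabla\varphi(\mu)(\bar T-\E_nT).
\]
The pilot is independent of $\bar T$, and $\E|\nabla f(c)-\nabla\varphi(\mu)|^2\lesssim\eps^2$. Also $\E|\bar T-\E_nT|^2\le d(1/N-1/n)$. Hence $\E|L'-L|^2\lesssim\eps^2/n$.

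Since $\xi_P$ is bounded and centered, $\E|L-\psi(P)|^4\lesssim n^{-2}$. Now \eqref{eq:transfer} gives
\[
\E|\hat\psi-L|^2\lesssim(\eps^2+4^{-m}+2^{-m})/n\lesssim\eps^2/n .
\]
None of the choices above depends on $P$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Let $u=C(n^{-1/2}+S^{-1/k})$ for a large constant $C$. If $u>1$, output $0$. Otherwise, apply Lemmas~\ref{lem:smooth} and~\ref{lem:lift} with $p=2$, $m=0$, $g=u$ and $z_0=0$. For $C$ large enough, the length is at most $n$ and the width is at most $S$. In both cases the risk is $\lesssim u^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:parametric}]
Fix $\eps>0$ and write $\xi_\theta=\nabla\chi(\theta)I_\theta^{-1}\dot\ell_\theta$.

\textbf{Part 1: local charts.} Given $\theta_0\in\Theta_0$, let $T$ be a bounded truncation of $\dot\ell_{\theta_0}$. The map $\mu(\theta)=\E_\theta T$ is continuously differentiable, with $\nabla\mu(\theta)=\E_\theta[T\dot\ell_\theta^\top]$. At a high enough truncation level, $\nabla\mu(\theta_0)$ is nonsingular and
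\begin{equation}\label{eq:chart}
\E_\theta\bigl|\nabla\chi(\theta)\nabla\mu(\theta)^{-1}(T-\mu(\theta))-\xi_\theta\bigr|^2<\eps^2
\end{equation}
holds at $\theta=\theta_0$. Both $\sqrt{p_\theta}$ and $\dot\ell_\theta\sqrt{p_\theta}$ are continuous in $L_2$, so \eqref{eq:chart} holds near $\theta_0$. It is unchanged when $T$ is rescaled to take values in $[-1,1]^d$.

By the inverse function theorem and a smooth cutoff, there is a compactly supported $\varphi$ with $\varphi(\mu(\theta))=\chi(\theta)$ near $\theta_0$. It is $C^1$ in case (a) and $C^\alpha$ in case (b). Cover $\Theta_0$ by finitely many open sets $V_1,\dots,V_H$, on each of which this identity and \eqref{eq:chart} hold for one pair $(T,\varphi)$.

\textbf{Part 2: choosing a chart.} There is $\delta>0$ such that the $\delta$-neighborhood in $\Theta_0$ of every point of $\Theta_0$ lies in some $V_i$. The pairs in $\Theta_0$ at distance at least $\delta$ form a compact set. By identifiability and continuity, finitely many events therefore have probabilities that separate all such pairs by a uniform margin.

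Count these events over a constant number of samples and take a minimum-distance estimate. This selects an index $i$ with $\theta\in V_i$ with probability at least $1-\eps$, using constant width.

\textbf{Part 3: estimation.} Store $i$, and run the machine of Theorem~\ref{thm:efficient} with $\lfloor S_n/H\rfloor$ states on the remaining samples. In case (b), its target is $\varphi(\mu)$, rescaled to satisfy Assumption~\ref{as:smooth}. In case (a), its target is $\mu$, and we apply $\varphi$ to the output. Since $\nabla\varphi$ is uniformly continuous, the delta method holds uniformly.

In either case, when $\theta\in V_i$ the estimator is uniformly asymptotically linear, and its influence function satisfies \eqref{eq:chart}. Omitting a constant number of samples changes $\E_n\xi_\theta$ by $O(1/n)$ in $L_2$. Chebyshev's inequality gives
\[
\limsup_n\sup_{\theta\in\Theta_0}P_\theta\bigl(\sqrt n\,|\hat\chi_n-\chi(\theta)-\E_n\xi_\theta|>\sqrt\eps\bigr)\lesssim\eps .
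\]
Let $\eps\to0$ slowly with $n$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:counter}]
The state is a multiple of $u/M$ modulo $u$. At step $i$, round $Y_i/N$ at random to an adjacent multiple of $u/M$, without bias, and add it to the state. Given the inputs, the rounding errors are independent and centered. Each has variance at most $u^2/(4M^2)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:run}]
Split the bits into $2^\ell$ blocks of length $\ell$, and output $1$ if some block consists entirely of ones. The three states record that such a block has been seen, that the current block has only ones so far, or neither. The probability of output $0$ is $(1-\beta^\ell)^{2^\ell}$, which gives both bounds.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:unwrap}]
Stage $j$ turns $z_{j-1}$, a residue modulo $u_{j-1}$, into a residue $z_j$ modulo $u_j$. It treats the coordinates in turn. For each coordinate there are two candidates, which are antipodal on the circle $\R/u_j\Z$.

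Run the given subroutine repeatedly, and record each time whether $Z$ is nearer to the first candidate. Feed these bits to the run test with $\ell=m+j$. Choose the first candidate if the test outputs $1$, and the second otherwise. The stated length and width follow.

Call a candidate \emph{close} if its circular distance from $y_i$ is less than $3u_j/16$. If a close candidate exists, then with probability at least $1-2^{-p-2}$ the output $Z$ is at distance less than $u_j/4$ from it, and hence nearer to it than to the other. By Lemma~\ref{lem:run}, the conditional probability of choosing the other candidate is at most
\[
\max\bigl\{2^{-(p+1)\ell},\ \exp(-(3/2)^\ell)\bigr\}\lesssim2^{-(p+1)\ell}.
\]
Say that stage $j$ \emph{fails} if a close candidate is passed over in some coordinate. Let $F$ be the last stage that fails, or $0$ if none does. This gives the bound on $\Pr(F=j)$.

Fix a coordinate, and let $e_j$ be its circular error after stage $j$. The candidates at stage $j$ have errors $e_{j-1}$ and $u_{j-1}-e_{j-1}$. Suppose that stage $j$ does not fail.
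\begin{itemize}
\item If $e_{j-1}<3u_{j-1}/8$, the close candidate is chosen. The nearest lift is unchanged and $e_j=e_{j-1}$.
\item Otherwise, both candidates have error at most $5u_{j-1}/8$.
\end{itemize}
In both cases $e_j\le5u_{j-1}/8<3u_j/8$. So the first case applies at all later stages, as long as none fails. If $F<J$, this gives $e_J=e_{F+1}\le u_F$. If $F=J$, then $e_J\le u_J/2$. This proves (i). Under the conditions of (ii), the first case applies at every stage.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lift}]
Let $J$ be the first index with $u_J\ge8$, so that $u_J<16$. Use sketches with $256\eps^2=2^{-p-2}$. By Markov's inequality they satisfy the hypothesis of Lemma~\ref{lem:unwrap}, with $N_j\lesssim4^{-j}u^{-2}$ and $W_j\lesssim u_j^{-k}$. The bounds on length and width follow.

Output the lift $\hat y$ of $z_J$ in $[-u_J/2,u_J/2)^k$. Since $|y|\le u_J/8$, the real error in each coordinate is at most $5u_J/8$. It equals the circular error unless the latter is at least $3u_J/8$. Hence
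\[
|\hat y-y|\le2\|z_J-y\|_{u_J}\le2u_F .
\]
The bound on the law of $F$ now gives $\E|\hat y-y|^p\lesssim u^p$.

For \eqref{eq:transfer}, let $\mathcal G$ be the event that $F=0$, $\|z_0-L\|_u\le u/8$ and $|L-y|\le u/8$. On $\mathcal G$, the lift of $z_0$ nearest to $L$ is within $u/4$ of $y$. By Lemma~\ref{lem:unwrap}(ii) it is a lift of $z_J$. Its norm is less than $u_J/2$, so it equals $\hat y$. Thus $|\hat y-L|=\|z_0-L\|_u$ on $\mathcal G$.

Off $\mathcal G$, use
\[
|\hat y-L|^2\le8u_F^2+2u^2+2u^{-2}|L-y|^4 .
\]
Since $p\ge2$, we have $\E[u_F^2\mathbf 1\{F\ge1\}]\lesssim8^{-m}u^2$. By Markov's inequality, $u^2\Pr(\mathcal G^c)$ is at most a constant times the right side of \eqref{eq:transfer}. Together these bounds prove \eqref{eq:transfer}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mean}]
Use Lemma~\ref{lem:counter} with $N=\lceil2/(\eps u)^2\rceil$ and $M=\lceil Nu\rceil$. The mean squared circular error is at most $1/N+1/(4N)\le\eps^2u^2$. For $u\le16$ we have $N\lesssim_\eps u^{-2}$ and $M\lesssim_\eps u^{-1}$. So $\E_PY$ is $1$-sketchable.

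Apply Lemma~\ref{lem:lift} with $k=1$, $m=0$, $z_0=0$, and $g=u$ equal to a small multiple of $\eta$. Clip the output to $[-1,1]$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
Write $\varphi$ for the coordinate under consideration. Lowering $\alpha$ changes the norm by at most a constant factor, so we may assume $\alpha<1+d/2$. Choose $\tau>0$ small enough that
\[
a=\alpha-1-\tau>0,\qquad b=2a-\tau\in(0,d),\qquad d+3+5\tau\le(k+2)\alpha .
\]
All mean estimators below use $p=(d+2\alpha)/\tau$.

Let $\eta=c_*\eps u\le1$, for a small constant $c_*$. Put $h_j=2^{-j}$, and let $J$ be the first index with $h_J^\alpha\le\eta$. Then
\begin{equation}\label{eq:scales}
\eta\lesssim h_j^\alpha\qquad(0\le j\le J).
\end{equation}
Let $\eta_j=\eta h_j^{-a}$, which is $\lesssim1$ by \eqref{eq:scales}. At level $j$, all mean estimators have accuracy $\min\{\eta_j,1\}$. Let $t_c$ be the Taylor polynomial of $\varphi$ at $c$, of degree $\lceil\alpha\rceil-1$. On the cube, $|\varphi(x)-t_c(x)|\lesssim|x-c|^\alpha$.

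\textbf{Part 1: the telescoping sum.} Suppose that $c_j\in h_j\Z^d\cap[-1,1]^d$ and $|c_j-\mu|\le h_j$ for $0\le j\le J$. Put $q_0=t_{c_0}$ and $q_j=t_{c_j}-t_{c_{j-1}}$. Then
\begin{equation}\label{eq:telescope}
\Bigl|\varphi(\mu)-\sum_{j=0}^Jq_j(\mu)\Bigr|\lesssim h_J^\alpha\le\eta .
\end{equation}
We have $|c_j-c_{j-1}|\le3h_j$. So $|q_j|\lesssim h_j^\alpha$ on the part of the cube within $h_j$ of $c_j$. That part contains a cube of side $h_j$ with a vertex at $c_j$. By equivalence of norms on polynomials of bounded degree, and by \eqref{eq:ridge},
\begin{equation}\label{eq:level}
q_j(x)=h_j^\alpha\sum_{i=1}^\nu q_{j,i}\Bigl(\frac{v_i\cdot x-v_i\cdot c_j}{h_j}\Bigr).
\end{equation}
The univariate polynomials $q_{j,i}$ are determined by $c_j$ and $c_{j-1}$, and their coefficients are $\lesssim1$. At $x=\mu$, their arguments lie in $[-1,1]$.

\textbf{Part 2: the machine.} The machine keeps an accumulator modulo $u$, initially zero, and processes the levels $j=0,\dots,J$ in order. During level $j$, the accumulator lies on an equally spaced grid of $\lceil u/(\eta h_j^\tau)\rceil$ points. It is rounded to this grid at the start of the level and after each addition.

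Partition $[-1,1]^d$ into $\lceil h_j^{-b/d}\rceil^d$ equal boxes, and give each box its own time slot. A flag records whether level $j$ is complete. If it is not, the machine does the following in the slot of box $B$.
\begin{enumerate}
\item \emph{Locate.} Estimate $\mu_1,\dots,\mu_d$ in turn, rounding each estimate to the nearest multiple of $h_j$. Abandon the slot as soon as a rounded coordinate is farther than $h_j$ from the corresponding coordinate interval of $B$. If this never happens, call the resulting vector $c_j$.
\item \emph{Recall.} For $j\ge1$, the machine has kept $c_{j-1}/h_{j-1}$ modulo $4$, coordinatewise. It takes $c_{j-1}$ to be the point of $h_{j-1}\Z^d\cap[-1,1]^d$ with these residues that is within $3h_j$ of $c_j$. There is at most one such point. If there is none, it abandons the slot.
\item \emph{Add.} For $i=1,\dots,\nu$ in turn, estimate $v_i\cdot\mu$. Substitute the estimate into the $i$th term of \eqref{eq:level}, clipping the argument to $[-1,1]$, and add that term to the accumulator.
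\item \emph{Forget.} Replace the stored residues by $c_j/h_j$ modulo $4$, discard $c_j$, and set the flag.
\end{enumerate}
The output $Z$ is the accumulator after level $J$.

\textbf{Part 3: length and width.} Level $j$ has $\lesssim h_j^{-b}$ slots, each of length $\lesssim\eta_j^{-2}$. The total length is therefore
\[
\lesssim\eta^{-2}\sum_jh_j^{2a-b}=\eta^{-2}\sum_jh_j^\tau\lesssim\eta^{-2}.
\]
The clock determines the current box. Given the box, the vector $c_j$, or the part of it computed so far, takes $\lesssim h_j^{b-d}$ values. The accumulator takes $\lesssim_\eps h_j^{-\tau}$ values. The running mean estimator has width $\lesssim\eta^{-1}h_j^a$. The flags and residues take a constant number of values. So the width at level $j$ is
\[
\lesssim_\eps\ \eta^{-1}h_j^{3\alpha-3-d-5\tau}\ \le\ \eta^{-1}h_j^{-(k-1)\alpha}\ \lesssim\ \eta^{-k},
\]
by the choice of $\tau$ and \eqref{eq:scales}.

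\textbf{Part 4: the error.} For the analysis, regard every scheduled mean estimator as being run, whether or not the machine uses it. Each depends only on its own segment and its own random bits, so they are independent.

Let $\mathcal G$ be the event that, at every level $j$, every estimate in a locating step is within $h_j/2$ of its target. By \eqref{eq:scales},
\[
\eta_j/h_j=\eta h_j^{-(\alpha-\tau)}\lesssim\eta^{\tau/\alpha},
\]
and the total number of slots is $\lesssim\eta^{-d/\alpha}$. Markov's inequality gives $\Pr(\mathcal G^c)\lesssim\eta^{(p\tau-d)/\alpha}=\eta^2$.

On $\mathcal G$, any vector produced by a locating step is within $h_j$ of $\mu$. Also, the locating step does not abandon the slot whose box contains $\mu$. By induction on $j$, the recall step recovers the true $c_{j-1}$, and every level is completed in exactly one slot. Thus Part 1 applies.

Condition on the locating estimates, with $\mathcal G$ holding. This fixes the pilots and the slots used, and leaves the laws of the other estimates unchanged. Each clipped term of \eqref{eq:level} is Lipschitz in its estimate, with constant $\lesssim h_j^{\alpha-1}$. So level $j$ contributes $L_2$ error $\lesssim h_j^{\alpha-1}\eta_j=\eta h_j^\tau$. Its rounding errors are of the same order. By Minkowski's inequality and \eqref{eq:telescope}, the conditional $L_2$ norm of $\|Z-\varphi(\mu)\|_u$ is $\lesssim\eta$.

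Off $\mathcal G$, the circular error is at most $u/2\le8$. Hence $\E\|Z-\varphi(\mu)\|_u^2\lesssim\eta^2$, with a constant that depends on neither $\eps$ nor $c_*$. Taking $c_*$ small completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:coin}]
Without a memory limit, the minimax risk is $1/(4(1+\sqrt n)^2)$ \citep{HL50}. Also, any $S$ points leave some $\theta\in[0,1]$ at distance at least $1/(2S)$. These two facts give the lower bound. When $S^2/n\to\infty$, the upper bound follows from Theorem~\ref{thm:efficient} and $\theta(1-\theta)\le1/4$.

When $S^2/n\to0$, we need residue machines whose width has a small constant.

\begin{lemma}\label{lem:thin}
Let $\gamma\in(0,1/8)$ and $u\in(0,1]$, and let $Q\ge4$ be an integer. There is a machine of length $\lesssim_{\gamma,Q}u^{-2}$ and width at most $\gamma/u+Q+4$ that outputs $Z\in(u/Q)\Z/u\Z$ with the following property. For every $\theta\in[0,1]$, with probability at least $1-\gamma$,
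\[
\|Z-\theta\|_u\le(1+\gamma)\frac u{2Q}.
\]
\end{lemma}

\begin{proof}
Put $w=u/(2Q)$ and $w'=(1+\gamma/2)w$. A \emph{cell test} at $z$ should accept if $\theta$ is within $w$ of $z$, and reject if it is farther than $(1+\gamma)w$. We build it from two coins. In the first case both will have success probability above $1/2$, and in the second case one will be below $1/2$. The margin will depend only on $\gamma$ and $Q$.

Apply the run test to the two coins in turn, and accept if both outputs are $1$. By Lemma~\ref{lem:run}, a constant number of flips gives any prescribed constant error probability. If producing a flip takes width $M$, the cell test has width $3M+1$.

The machine tests a constant number of cells that together cover all $\theta$. It stores the first accepted center modulo $u$, and outputs $0$ if none is accepted. The total width is $3M+1+Q$. It remains to construct the coins. Let $u_*=u_*(\gamma,Q)$ be a small constant.

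\emph{Case $u>u_*$.} Test the centers $z\in(u/Q)\Z\cap[-w,1+w]$. From one sample $X$, flip a coin with probability $\frac12+\frac14(w'\pm(X-z))$. The two success probabilities are
\begin{equation}\label{eq:direct}
\tfrac12+\tfrac14\bigl(w'\pm(\theta-z)\bigr).
\end{equation}
The margin is $\gamma w/8$, and $M=1$.

\emph{Case $u\le u_*$.} Let $U=\lceil3/\gamma\rceil u$ and $M=\lceil1/U\rceil$, so that $3M\le\gamma/u+3$. Test the centers $z\in(u/Q)\Z/U\Z$, measuring distance modulo $U$. This is enough because $\|\cdot\|_u\le\|\cdot\|_U$.

Read $M^2$ samples, keep each head with probability $\kappa=1/(MU)$, and let $K$ be the number kept, modulo $M$. Expanding the logarithm gives, uniformly in $\theta$,
\begin{align*}
\E e^{2\pi iK/M}&=\bigl(1+\kappa\theta(e^{2\pi i/M}-1)\bigr)^{M^2}\\
&=\exp\bigl(2\pi i\theta/U-2\pi^2\kappa\theta(1-\kappa\theta)+O(U)\bigr).
\end{align*}
Let $\omega=2\pi w'/U$, and let $x\in(-\pi,\pi]$ be congruent to $2\pi(\theta-z)/U$. Flip a coin with probability
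\[
\tfrac12+\tfrac12\sin\bigl(\omega\pm2\pi(K/M-z/U)\bigr).
\]
The two success probabilities are $\frac12+\frac\varrho2\sin(\omega\pm x)+O(U)$, where $\varrho\ge e^{-\pi^2/2}$.

Put $s=\sin(\pi\gamma w/U)$, which is positive and depends only on $\gamma$ and $Q$. If $\|\theta-z\|_U\le w$, both sines are at least $s$. If $\|\theta-z\|_U>(1+\gamma)w$, then $\sin(\omega-|x|)\le-s$. Choosing $u_*$ small makes the $O(U)$ term negligible.
\end{proof}

Fix $\gamma\in(0,1/63]$ and an integer $m$ with $8^{-m}\le\gamma$. Set $g=(1+13\gamma)/S$, $u=4g$ and $u_j=2^ju$. For large $S$, let $J\ge1$ be the last index with $u_J\le\gamma$. The machine has three phases.

\textbf{Phase 1.} Apply Lemma~\ref{lem:thin} with period $u$ and $Q=4$. This gives $z_0\in g\Z/u\Z$ with $\|z_0-\theta\|_u\le(1+\gamma)g/2$ with probability at least $1-\gamma$. The width is at most $\gamma/u+8\le S$.

\textbf{Phase 2.} Apply Lemma~\ref{lem:unwrap} with $k=1$ and $p=2$, using Lemma~\ref{lem:thin} with $Q=16$ for the subroutines. The width at stage $j$ is at most
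\[
3\,\frac{u_j}g\Bigl(\frac\gamma{u_j}+20\Bigr)\le\frac{63\gamma}g\le S .
\]
The first two phases have length $\lesssim_\gamma S^2$.

\textbf{Phase 3.} Test in turn the lifts of $z_J$ in $[-u_J,1+u_J]$, of which there are at most $1/u_J+3$. Output the first one accepted, or $0$ if none is. Use the coins \eqref{eq:direct} with $w=u_J/2$. Since $u_J>\gamma/2$, their margin is a positive constant.

This time we nest two run tests. The inner one has constant length and error at most $2^{-10}$. The outer one has $\ell=\lceil\frac12\log_2S\rceil$. By Lemma~\ref{lem:run}, the whole phase has length $\lesssim_\gamma\sqrt S\log S$ and failure probability $\lesssim_\gamma S^{-3}$. A cell test now has width $10$, so the width of the phase is at most
\[
\frac{u_J}g\Bigl(\frac1{u_J}+13\Bigr)\le\frac{1+13\gamma}g=S .
\]

If Phase 3 succeeds, the output is a lift of $z_J$ within $(1+\gamma)u_J/2$ of $\theta$. Its error is then at most $2\|z_J-\theta\|_{u_J}\le2u_F$. If in addition Phase 1 succeeds and $F=0$, then by Lemma~\ref{lem:unwrap}(ii) the output is the lift of $z_0$ nearest to $\theta$. The error is bounded in all cases. Therefore, uniformly in $\theta$,
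\begin{align*}
\E(\hat\theta-\theta)^2&\le\frac{(1+\gamma)^2g^2}4+4\gamma u^2+\sum_{j\ge1}4u_j^2\Pr(F=j)+O_\gamma(S^{-3})\\
&=\frac{1+O(\gamma)+o(1)}{4S^2}.
\end{align*}
The total length is $\lesssim_\gamma S^2=o(n)$. Since $\gamma$ can be arbitrarily small, the theorem follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rough}]
We count machines, in the manner of \citet{Sha49}. Choose $c>0$ so small that
\[
\frac{d(1-2c)}{2\alpha}>1+\frac k2+c .
\]
Put $S=\lfloor n^{k/2+c}\rfloor$ and $h=n^{-(1-2c)/(2\alpha)}$. Take a grid $x_1,\dots,x_G$ of spacing $h$ in the cube, with $G\asymp h^{-d}$. Let $P_i$ be the product distribution on $\{-1,1\}^d$ with mean $x_i$.

Place smooth bumps with disjoint supports at the grid points. For each $\sigma\in\{-1,1\}^G$, this gives a function $\varphi_\sigma$ with $\|\varphi_\sigma\|_{C^\alpha}\le1$ whose first coordinate at $x_i$ is $c_1h^\alpha\sigma_i$. Here $c_1>0$ is a constant.

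Suppose that every $\varphi_\sigma$ has a machine of width $S$ with risk below $n^{-1+c}$. Since $h^{2\alpha}=n^{-1+2c}$, for large $n$ the sign of the machine's first output coordinate equals $\sigma_i$ with $P_i$-probability at least $9/10$.

A randomized machine is a mixture of deterministic ones. So some deterministic machine has sign error at most $1/10$ on average over $i$. The vector of its most likely signs under $P_1,\dots,P_G$ differs from $\sigma$ in at most $G/5$ places.

There are at most $S^{2^dnS}2^S$ deterministic machines with sign outputs. A Hamming ball of radius $G/5$ has at most $2^{3G/4}$ points. Covering all $\sigma$ therefore requires
\[
2^dnS\log_2S+S\ge G/4 .
\]
The left side is $O(n^{1+k/2+c}\log n)$, and the right side is of order $n^{d(1-2c)/(2\alpha)}$. This is a contradiction for large $n$.
\end{proof}

\end{document}
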